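\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eapp}{e_{\mathrm{app}}}
\newcommand{\espan}{e_{\mathrm{span}}}
\newcommand{\emin}{e_{\mathrm{min}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{An Osgood criterion for raising the order of finite element spaces by mollification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of $d$ variables is observed with noise at the nodes of a quasi-uniform mesh of size $h$. It is reconstructed from $\mathbb P_k$ basis functions, mollified at bandwidth $\beta$ by a compactly supported kernel. When the data serve as coefficients, the error bounds of Hoffmann and Pouchol are limited by the order $s_a=k+1$ of the elements and by the order of the kernel. We determine when a free choice of coefficients removes these limits. For a fixed kernel, and $\beta(h)/h$ nonincreasing in $h$, the answer is decided by the integral $\int_0 dh/\beta(h)$. If it converges, a single nonnegative kernel yields the minimax rate over Sobolev balls of every integer order $s\geq s_a$ with $s>d/2$, on every quasi-uniform mesh padded with ghost cells. If it diverges, then on explicit meshes with arbitrarily mild grading, no kernel and no coefficients approximate any nonzero test function at the rate $h^{s_a+\e}$. Thus $\beta=h\log(1/h)(\log\log(1/h))^{\alpha}$ raises the order on all such meshes exactly when $\alpha>1$. If the kernel may vary with $h$ under an $L^1$ bound, the best approximation error on the graded meshes is $h^s+h^{s_a}e^{-\Theta(\beta/h)}$.
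\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\Omega\subset\R^d$ be a smooth bounded domain. An unknown function $f$ is measured, with noise level $\sigma$, at the $n\sim h^{-d}$ nodes of a finite element mesh. Let $\phi_i$ be the $\mathbb P_k$ basis functions, whose approximation order is $s_a=k+1$. Given a compactly supported kernel $K$, set $K_\beta=\beta^{-d}K(\cdot/\beta)$. We study reconstructions of the form
\begin{equation}\label{form}
\sum_i c_i\,K_\beta*\phi_i .
\end{equation}

Hoffmann and Pouchol~\cite{HP24} take the measurements themselves as coefficients. For a kernel of order $s_r$, they bound the $L^2$ risk over a Sobolev ball by a multiple of
\begin{equation}\label{HP}
\sigma\min(h/\beta,1)^{d/2}+h^{s_a}+\beta^{s_r}.
\end{equation}
For $\sigma\sim h^\lambda$, the usual bandwidth is $\beta^\star\sim h^{(2\lambda+d)/(2s_r+d)}$. They show that if $s_a>s_r$, then \emph{not regularising} strictly outperforms $\beta^\star$ on a range of values $\lambda>s_r$. This concerns in particular nonnegative kernels, for which $s_r\leq2$.

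They also note that other estimators may do better, up to the limit set by the Kolmogorov width. The coefficients are a natural place to look, since the mollified finite element method of~\cite{FOC21} treats them as unknowns. So how accurate can~\eqref{form} be when the $c_i$ are free, and how wide must the kernel be? The width matters in practice, because each mollified function overlaps about $(1+\beta/h)^d$ others.

On uniform meshes the answer is classical. Convolution with a B-spline matched to the grid gives any prescribed order with $\beta\sim h$, by the Strang--Fix conditions~\cite{SF73}. Such kernels underlie the averaging methods of~\cite{BS77,Tho77}. Infinite convolutions give all orders at once on dyadic grids~\cite{Rva90,DR95}. More generally, the approximation power of a shift-invariant space is governed by the Fourier transform of its generator near the dual lattice~\cite{BDR94,Joh97}.

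Less is known without a lattice. The space spanned by~\eqref{form} retains the order $s_a$, and the experiments of~\cite[Section 5.1]{FOC21} on a non-uniform mesh show no higher order when the mollifier is made smoother or wider by a constant factor. In the theory of approximate approximations, widening the kernel reduces a saturation error, including for scattered data~\cite{MS07,LMS07}. Suitably dilated Gaussians, which are not compactly supported, give arbitrary orders on scattered centres~\cite{Yoo03}. We know of no earlier necessary and sufficient condition on the bandwidth for non-uniform meshes.

Our criterion ultimately comes from the classical theorem of Ingham~\cite{Ing34} on how fast the Fourier transform of a compactly supported function can decay. We borrow its two ingredients, infinite convolutions and the logarithmic integral~\cite{Koo88}. This theorem does not by itself give a lower bound for~\eqref{form}, because very large coefficients could produce cancellations. The main new step is an explicit local functional that annihilates \emph{every} function~\eqref{form}.

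\subsection{Main results}

Section~\ref{framework} contains the precise definitions. A \emph{kernel} is a real $K\in L^1(\R^d)$, supported in the unit ball, with integral $1$. The target ranges over a ball of $H^s_0(\Omega)$, where $s$ is an integer with $s\geq s_a$ and $s>d/2$, and $0\leq\sigma\leq1$. We write $W$ for the space of functions~\eqref{form} on $\Omega$. As in~\cite{FOC21}, basis functions attached to ghost cells outside $\Omega$ are allowed, but no data are observed there.

Let $\eapp$ be the largest $L^2$ distance from the Sobolev ball to $W$, and let $\espan\geq\eapp$ be the best risk of an estimator with values in $W$. The benchmark is
\[
\emin(\sigma,h):=h^s+(\sigma^2h^d)^{s/(2s+d)},
\]
which is the minimax rate under Gaussian noise. The lower bounds concern the \emph{block-graded} and \emph{smoothly graded} meshes of Definition~\ref{graded}. These are tensor-product meshes whose step varies slowly across the domain.

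\subsubsection*{A criterion for a fixed kernel}

Consider a measurable rule $h\mapsto\beta(h)\in(0,1]$ and the Osgood-type condition
\begin{equation}\label{osgood}\tag{O}
\int_0^{h_0}\frac{dh}{\beta(h)}<\infty\qquad\text{for some }h_0>0.
\end{equation}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] Assume that~\eqref{osgood} holds and that $\beta(h)/h$ is nonincreasing in $h$. There is a nonnegative radial $C^\infty$ kernel, depending only on $d$ and the rule, such that
\[
\eapp\sim h^s\qquad\text{and}\qquad \espan\lesssim\emin(\sigma,h)
\]
for all $k$ and $s$ as above and every quasi-uniform family of meshes. The second bound is achieved by a linear estimator.

\item[(ii)] Assume that~\eqref{osgood} fails. On block-graded meshes, for every kernel, every nonzero $f\in C_c^\infty(\Omega)$ and every $\e>0$,
\begin{equation}\label{saturation}
\limsup_{h\to0}\;h^{-s_a-\e}\dist(f,W)=\infty .
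\end{equation}
In particular, $\espan$ is not $O(h^{s_a+\e})$, even for $\sigma=0$. On smoothly graded meshes, \eqref{saturation} holds if $W$ is replaced by its subset $\{K_\beta*v:\ v=\sum_ic_i\phi_i,\ \|v\|_{L^2(\Omega)}\leq h^{-A}\}$, for any fixed $A$.
\end{enumerate}
\end{theorem}

\subsubsection*{The effect of letting the kernel vary}

The second result is quantitative and holds for each $h$ separately.

\begin{theorem}\label{vary}
Fix $\Lambda\geq1$. There are $c,C>0$, independent of $s$, such that the following hold for small $h$ and all $\beta\in(0,1]$. On any given quasi-uniform family of meshes, some nonnegative $C^\infty$ kernel, depending on $\beta/h$, gives
\[
\eapp\lesssim h^s+h^{s_a}e^{-c\beta/h}.
\]
On block-graded meshes, every kernel with $\|K\|_{L^1}\leq\Lambda$ gives
\[
\eapp\gtrsim h^s+h^{s_a}e^{-C\beta/h}.
\]
The constants $c$ and $C$ may depend on the family of meshes.
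\end{theorem}

We add five comments.
{\bf 1)} The rule $\beta=h\log(1/h)(\log\log(1/h))^\alpha$ satisfies~\eqref{osgood} exactly when $\alpha>1$. If the kernel may vary, the bandwidth needed to reach $h^s$ on block-graded meshes drops to the order $(s-s_a)\,h\log(1/h)$.
{\bf 2)} The rule $\beta^\star$ satisfies~\eqref{osgood} exactly when $\lambda<s_r$, which is the threshold found in~\cite{HP24}. For $\lambda\geq s_r$ we have $\beta^\star\lesssim h$. By Theorem~\ref{vary}, no change of coefficients then removes the term $h^{s_a}$ from~\eqref{HP} on block-graded meshes.
{\bf 3)} For $s>s_a$, the estimator of Theorem~\ref{main}(i) has a strictly better rate than the unregularised error $\sigma+h^{s_a}$, for every $\lambda\geq0$. Yet its kernel only has order $s_r=2$.
{\bf 4)} That estimator uses ghost cells, and its coefficients may be large. Proposition~\ref{stable} removes both drawbacks when $\beta\lesssim h^{1-\e}$, at the price of an additional term $h^{(1-\e)s}$.
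{\bf 5)} The grading in the lower bounds can be arbitrarily mild, but it cannot be dropped, as uniform meshes show. We do not know whether~\eqref{osgood} is also necessary on randomly perturbed meshes.

\subsection*{Organisation of the paper}

Section~\ref{framework} sets up the problem and reduces estimation to approximation. Section~\ref{upper} proves the upper estimates in both theorems, and Section~\ref{lower} the lower ones. Appendix~\ref{appA} proves the reduction, and Appendix~\ref{appB} gives the estimator with bounded coefficients.

\section{Mathematical framework}\label{framework}

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\|\cdot\|_2$ for the norm of $L^2(\R^d)$ or of operators on it. We set $\widehat g(\xi)=\int g(x)e^{-\ii\xi\cdot x}dx$ and $|g|_j=\|(-\Delta)^{j/2}g\|_2$. All statements are for $h$ small enough. The constants in $\lesssim$ and $\sim$ do not depend on $h$, $\beta$ or $\sigma$. Throughout,
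\[
L:=\beta/h,\qquad u:=\log(1/h).
\]

\subsection{Discretisation}

A \emph{quasi-uniform family} consists of conforming triangulations of $\R^d$ whose simplices have diameter $\lesssim h$ and inradius $\gtrsim h$. Let $V_h$ be the space of continuous, square-integrable, piecewise polynomial functions of degree at most $k\geq1$. Its Lagrange nodes are $x_i$ and its basis functions are $\phi_i$.

We use the Cl\'ement quasi-interpolant~\cite{Cle75,EG17}. It is a linear map $I_h:L^2(\R^d)\to V_h$, bounded uniformly in $h$, which enlarges supports by $O(h)$ and satisfies
\begin{equation}\label{jackson}
\|g-I_hg\|_2\leq C_0h^j|g|_j,\qquad 1\leq j\leq s_a .
\end{equation}

\begin{definition}\label{graded}
Fix $\Phi\in C^2(\R)$ with $\Phi''>0$ and with $\Phi'$ bounded between two positive constants. Let $N=\lfloor h^{-1/3}\rfloor$, and let $\Phi_h$ be the piecewise affine interpolant of $\Phi$ at the points of $Nh\Z$. The \emph{block-graded} mesh has vertex set $\Phi_h(h\Z)^d$. The \emph{smoothly graded} mesh has vertex set $\Phi(h\Z)^d$. In both cases each cell is cut into $d!$ simplices by Kuhn's rule, that is, along the hyperplanes $y_\mu=y_\nu$ in coordinates $y\in[0,1]^d$ on the cell.
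\end{definition}

Both families are quasi-uniform. For $\Phi(x)=x+\e_0\sqrt{1+x^2}$ with $0<\e_0<1$, all steps lie between $(1-\e_0)h$ and $(1+\e_0)h$.

A \emph{block} is a cell of the coarse grid $\Phi(Nh\Z)^d$. Its sides are of order $h^{2/3}$. On a block $B$, the block-graded mesh is uniform, with $N$ steps of length $h/t_{B,\nu}$ in direction $\nu$. Put $\Psi=\Phi^{-1}$ and
\[
\tau(x)=(\Psi'(x_1),\dots,\Psi'(x_d)).
\]
By the mean value theorem, $t_B=\tau(x_B)$ for some $x_B\in B$. Since $\Psi''<0$, the map $\tau$ is a $C^1$ diffeomorphism onto its image, and it sends boxes to boxes.

\subsection{Statistical model}

Let $\mathcal F=\{f\in H^s_0(\Omega):\|f\|_{H^s}\leq R\}$ for a fixed $R>0$. Extended by zero, these functions belong to $H^s(\R^d)$. We observe
\[
y_i=f(x_i)+\sigma\xi_i\qquad\text{for }x_i\in\overline\Omega,
\]
where the $\xi_i$ are independent, with mean $0$ and variance $1$. The \emph{risk} of an estimator $f^\circ$ is $\sup_{f\in\mathcal F}\mathbb E[\|f^\circ-f\|^2]^{1/2}$.

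\subsection{Reconstruction errors}

For a kernel $K$ and $0<\beta\leq1$, define
\[
W=\{(K_\beta*v)|_\Omega:\ v\in V_h\},\qquad \eapp=\sup_{f\in\mathcal F}\ \inf_{w\in W}\|f-w\| .
\]
Only the $\phi_i$ whose supports come within distance $\beta$ of $\Omega$ contribute, so $\dim W\lesssim h^{-d}$. We let $\espan$ be the infimum of the risk over estimators with values in $W$.

\begin{lemma}\label{reduction}
There is a linear estimator $\tilde f$ with risk $\lesssim\emin$. For Gaussian noise, every estimator has risk $\gtrsim\emin$. Moreover, uniformly in the kernel,
\[
h^s\lesssim\eapp\leq\espan\lesssim\eapp+\emin,
\]
and the last bound is achieved by the orthogonal projection of $\tilde f$ onto $W$.
\end{lemma}

The rate $\emin$ is known; see~\cite{DNPPS25} for Besov classes on the cube. Appendix~\ref{appA} gives the standard argument in our setting.

\section{Upper estimates}\label{upper}

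\subsection{A family of kernels}

We need kernels whose Fourier transforms decay quickly and have no zeros, since we will divide by them. Take a nonzero, nonnegative, radial $\varphi\in C_c^\infty$ supported in the ball of radius $1/2$. Let $b$ be the probability density proportional to $e^{-|x|}(\varphi*\varphi)(x)$. Then $\widehat b$ is a positive multiple of $(1+|\cdot|^2)^{-(d+1)/2}*\widehat\varphi^{\,2}$. As $\widehat\varphi$ is real and rapidly decreasing, $\widehat b(\xi)\sim(1+|\xi|)^{-d-1}$. Also $\widehat b<1$ away from $0$, and $1-\widehat b(\xi)\sim|\xi|^2$ near $0$. Therefore
\begin{equation}\label{mxi}
m(\xi):=1/\widehat b(\xi)-1\sim|\xi|^2+|\xi|^{d+1}.
\end{equation}

Let $(a_j)$ be an infinite sequence of positive \emph{radii} with $\sum_ja_j\leq1$. Let $K$ be the law of $\sum_ja_jX_j$, where the $X_j$ are independent with density $b$. Then
\begin{equation}\label{product}
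\widehat K(\xi)=\prod_j\widehat b(a_j\xi)>0 .
\end{equation}
This product decays faster than any power of $|\xi|$. Hence $K$ is a nonnegative radial $C^\infty$ kernel. Put $\mathcal N(x)=\#\{j:a_jx\geq1\}$.

\begin{lemma}\label{ratio}
There are $\kappa\geq1$ and $\vartheta\in(0,1)$, depending only on $b$, such that
\[
\widehat K(\eta)\leq\vartheta^{\mathcal N(x)}\widehat K(\xi)\qquad\text{whenever }\ \kappa|\xi|\leq x\leq|\eta| .
\]
\end{lemma}

\begin{proof}
By~\eqref{mxi}, there is $\kappa\geq1$ such that $|\eta|\geq\kappa|\xi|$ implies $m(\eta)\geq2m(\xi)$. Applying this to $a_j\eta$ and $a_j\xi$ gives
\[
\frac{\widehat b(a_j\eta)}{\widehat b(a_j\xi)}\leq\frac{1+m(a_j\eta)/2}{1+m(a_j\eta)}\leq1 .
\]
If $a_jx\geq1$, then $m(a_j\eta)\gtrsim1$, so the ratio is at most some fixed $\vartheta<1$. We conclude by multiplying over $j$.
\end{proof}

\subsection{Approximation on an arbitrary mesh}

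\begin{proposition}\label{upperprop}
For each quasi-uniform family and each $k$, there is $\delta>0$ such that, uniformly over the kernels~\eqref{product},
\[
\eapp\lesssim h^s+\vartheta^{\mathcal N(\delta L)}h^{s_a}.
\]
\end{proposition}

\begin{proof}
We deconvolve the low frequencies of $f$, and then match them exactly by a finite element function.

Let $Q$ be the orthogonal projector onto $V_h$, and define $\delta$ by $C_0\delta^{s_a}=1/2$. Let $\mathcal B$ be the space of $L^2$ functions with spectrum in $\{|\xi|\leq\delta/h\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal B$. For $w\in\mathcal B$, \eqref{jackson} gives
\[
\|w-\Pi Qw\|_2\leq\|w-Qw\|_2\leq\tfrac12\|w\|_2 .
\]
Hence $\Pi Q$ is invertible on $\mathcal B$, and its inverse has norm at most $2$.

Let $f\in\mathcal F$, and let $f_0$ be its part with frequencies $|\xi|\leq\delta/(\kappa h)$. Then $\|f-f_0\|_2\lesssim h^s$. Define $g\in\mathcal B$ by $\widehat g=\widehat{f_0}/\widehat K(\beta\,\cdot)$, so that $K_\beta*g=f_0$. Solve $\Pi Qw=g$ in $\mathcal B$ and set $v=Qw\in V_h$. Since $\Pi Q(w-g)=\Pi(g-Qg)$, we have $\|w-g\|_2\leq2\|g-Qg\|_2$. Consequently
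\[
\|v-g\|_2\leq3\|g-Qg\|_2\leq\frac{3C_0h^{s_a}|f|_{s_a}}{\min_{|\xi|\leq\delta L/\kappa}\widehat K(\xi)} .
\]
On the other hand, $\Pi(v-g)=0$, so
\[
\|K_\beta*v-f_0\|_2=\|K_\beta*(v-g)\|_2\leq\sup_{|\eta|\geq\delta L}\widehat K(\eta)\;\|v-g\|_2 .
\]
Lemma~\ref{ratio} with $x=\delta L$ completes the proof.
\end{proof}

\subsection{Choice of the radii}

We regard $L$ as a function of $u$, namely $L(u)=e^u\beta(e^{-u})$. Condition~\eqref{osgood} becomes
\begin{equation}\label{osgoodu}
\int_{u_0}^\infty\frac{du}{L(u)}<\infty\qquad\text{for some }u_0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Since $L$ is nondecreasing, the series $\sum_j1/L(j)$ converges. We can therefore choose positive integers $q_j\to\infty$ and an index $j_0$ such that $\sum_{j\geq j_0}q_j^2/L(j)\leq1$. Take as radii the numbers $q_j/L(j)$ for $j\geq j_0$, each repeated $q_j$ times. The resulting kernel depends only on $d$ and the rule.

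Let $\delta>0$, and choose $j_1\geq j_0$ with $\delta q_j\geq1$ for all $j\geq j_1$. For $j_1\leq j\leq u$ we have $\delta L(u)q_j/L(j)\geq1$. Thus $\mathcal N(\delta L(u))\geq\sum_{j_1\leq j\leq u}q_j$, and this sum divided by $u$ tends to infinity. Hence
\begin{equation}\label{superpoly}
\vartheta^{\mathcal N(\delta L)}=O(h^A)\qquad\text{for all }\delta>0\text{ and }A>0 .
\end{equation}
Proposition~\ref{upperprop} gives $\eapp\lesssim h^s$. The other assertions follow from Lemma~\ref{reduction}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{vary}]
Let $q=\lfloor\delta L/2\rfloor$. Take $q$ radii equal to $1/(2q)$, followed by $1/4,1/8,\dots$. Then $\mathcal N(\delta L)\geq q$, and Proposition~\ref{upperprop} gives the claim with $c=\frac\delta2\log(1/\vartheta)$.
\end{proof}

\section{Lower estimates}\label{lower}

In this section the mesh is one of those in Definition~\ref{graded}, and $K$ is any kernel with $\|K\|_{L^1}\leq\Lambda$. All constants, including the threshold on $h$, depend on $K$ only through $\Lambda$.

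Fix an integer $p$ with $2p>s_a$, and consider the trigonometric polynomial
\begin{equation}\label{trig}
\Big(\prod_{\nu}\sin\pi y_\nu\prod_{\mu<\nu}\sin\pi(y_\mu-y_\nu)\Big)^{2p}=\sum_{l\in J}\alpha_l\,e^{2\pi\ii\,l\cdot y}.
\end{equation}
Its set of frequencies $J\subset\Z^d$ is finite and symmetric. Since the polynomial is nonnegative and nonzero, $\alpha_0>0$. Writing $t\circ l=(t_1l_1,\dots,t_dl_d)$, we set
\[
F(t)=\prod_{l\in J\setminus\{0\}}\widehat K(2\pi\,t\circ l),\qquad t\in\R^d .
\]
Each factor is the Fourier transform of the image of $K(x)\,dx$ under $x\mapsto2\pi\,l\circ x$. Hence $F$ is the Fourier transform of a measure of mass $1$. This measure has total variation at most $M:=\Lambda^{|J|-1}$ and is supported in the ball of radius $\rho:=2\pi\sum_{l\in J}|l|$.

We first show that the error on a block $B$ is small only if $F(Lt_B)$ is small. We then limit how small $F$ can be on average, as $t_B$ sweeps out a box.

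\subsection{The error on one block}

Put $\gamma_h=0$ for block-graded meshes, and $\gamma_h=h^{(2p-s_a)/3}$ for smoothly graded ones.

\begin{lemma}\label{block}
Let $f\in C_c^\infty(\Omega)$ and $g=\partial_1^{s_a}f$. Assume that $L\leq u^2$. For every block $B\subset\Omega$ and every $v\in V_h$,
\begin{align*}
|B|^{1/2}|g(x_B)|\,|F(Lt_B)|\lesssim{}&h^{-s_a}\big(\|f-K_\beta*v\|_{L^2(B)}+\gamma_h\|v\|_{L^2(B)}\big)\\
&+|B|^{1/2}h^{2/3}\|\nabla g\|_{L^\infty(B)} .
\end{align*}
\end{lemma}

\begin{proof}
Let $z$ be a corner of $B$, and put
\[
\zeta_l=\frac{2\pi}{h}\,t_B\circ l,\qquad e_l(x)=e^{\ii\zeta_l\cdot(x-z)},\qquad T=\sum_{l\in J}\alpha_le_l .
\]
Thus $T$ is the function~\eqref{trig} in the coordinates $y=t_B\circ(x-z)/h$. It vanishes to order at least $2p$ on the union $Z$ of the hyperplanes $y_\nu\in\Z$ and $y_\mu-y_\nu\in\Z$. The set $Z$ contains all faces of the block-graded mesh in $B$.

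\smallskip
\emph{Step 1: a test function.} For $l\in J$, define
\[
(S_l\psi)(x)=\int K_\beta(w)\,e^{\ii\zeta_l\cdot w}\,\psi(x+w)\,dw .
\]
These are convolution operators, so they commute with each other and with derivatives. They have norm at most $\Lambda$ on $L^\infty$, and they enlarge supports by at most $\beta$. The operator $S_0$ is the transpose of convolution with $K_\beta$, and
\begin{equation}\label{intertwine}
S_0(e_l\psi)=e_l\,S_l\psi .
\end{equation}

Let $B'\subset B$ be a box made of whole cells of the block-graded mesh, with $|B'|\sim|B|$ and $\dist(B',\partial B)\gtrsim Nh$. Let $\theta$ be the convolution of $\mathbf 1_{B'}$ with a fixed smooth bump of integral $1$, scaled to radius $h$. Because $B'$ consists of whole cells,
\[
\widehat\theta(0)=|B'|,\qquad\widehat\theta(\zeta_l)=0\quad\text{for }l\in J\setminus\{0\}.
\]
Now set
\[
\chi=\sum_{l\in J}\alpha_l\,e_l\,\Big(\prod_{j\in J\setminus\{l\}}S_j\Big)\theta,\qquad\psi=\Big(\prod_{j\in J}S_j\Big)\theta .
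\]
Since $h+|J|\beta=o(Nh)$, both functions are supported in the interior of $B$. Their derivatives of any fixed order $r\geq0$ are $O(h^{-r})$. By~\eqref{intertwine} and commutativity,
\begin{equation}\label{key}
S_0\chi=T\psi .
\end{equation}
The term of index $l$ in $\chi$ has integral proportional to $\widehat\theta(-\zeta_l)$. Only $l=0$ contributes, and by the symmetry of $J$,
\begin{equation}\label{mass}
\int\chi=\alpha_0|B'|\prod_{j\in J\setminus\{0\}}\widehat K(-\beta\zeta_j)=\alpha_0|B'|\,F(Lt_B).
\end{equation}

\smallskip
\emph{Step 2: annihilation.} We claim that
\begin{equation}\label{annihilate}
\Big|\int(K_\beta*v)\,\partial_1^{s_a}\chi\Big|\lesssim\gamma_h\,h^{-s_a}|B|^{1/2}\|v\|_{L^2(B)} .
\end{equation}
By~\eqref{key}, the integral equals $\int v\,\partial_1^{s_a}(T\psi)$.

Suppose that all faces of the mesh in $B$ lie within distance $\eta\leq h$ of $Z$. Take a smooth cutoff $\Xi$ equal to $1$ within distance $2\eta$ of $Z$ and to $0$ beyond distance $4\eta$, with derivatives of order $r$ of size $O(\eta^{-r})$. The function $(1-\Xi)T\psi$ vanishes near all faces, and $\partial_1^{s_a}v=0$ inside each simplex. Integration by parts therefore gives
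\[
\int v\,\partial_1^{s_a}\big((1-\Xi)T\psi\big)=0 .
\]
On the support of $\Xi$, Taylor's formula bounds the derivatives of $T$ of order $r\leq s_a$ by a multiple of $(\eta/h)^{2p}\eta^{-r}$. Leibniz's rule then gives
\[
|\partial_1^{s_a}(\Xi T\psi)|\lesssim h^{-s_a}(\eta/h)^{2p-s_a}.
\]

On a block-graded mesh we may let $\eta\to0$. On a smoothly graded mesh we may take $\eta\sim h^{4/3}$, because $|\Phi-\Phi_h|\lesssim(Nh)^2$ on bounded sets. In both cases~\eqref{annihilate} follows from the Cauchy--Schwarz inequality.

\smallskip
\emph{Step 3: conclusion.} We have $|\int g\chi|=|\int f\,\partial_1^{s_a}\chi|$. Splitting $f=(f-K_\beta*v)+K_\beta*v$ and using~\eqref{annihilate}, we obtain
\[
\Big|\int g\chi\Big|\lesssim h^{-s_a}|B|^{1/2}\big(\|f-K_\beta*v\|_{L^2(B)}+\gamma_h\|v\|_{L^2(B)}\big).
\]
Replacing $g$ by $g(x_B)$ changes the left-hand side by $O(|B|h^{2/3}\|\nabla g\|_{L^\infty(B)})$. The lemma follows from~\eqref{mass}.
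\end{proof}

\subsection{The average size of $F$}

For a compact box $D\subset(0,\infty)^d$ with nonempty interior, put
\[
\Gamma(L)=\frac1{|D|}\int_D\log\frac{M}{|F(Lt)|}\,dt\geq0 .
\]

\begin{lemma}\label{logint}
There are numbers $w_q\geq0$ with $\sum_{q\geq0}w_q\lesssim1$ such that
\[
\Gamma(L)\leq2^qw_q\qquad\text{for }2^q\leq L<2^{q+1}.
\]
Moreover, $\Gamma(L)\lesssim1+L$ for all $L>0$. The constants depend only on $M$, $\rho$ and $D$.
\end{lemma}

\begin{proof}
For a unit vector $e$, the function $G(z)=F(ze)$ is entire, with $|G(z)|\leq Me^{\rho|\operatorname{Im}z|}$ and $|G(z)-1|\leq M(e^{\rho|z|}-1)$. Choose $r_0=r_0(M,\rho)>0$ such that $|G|\geq1/2$ on $\{|z|\leq r_0\}$.

The function $G(z)e^{\ii\rho z}/M$ is holomorphic and bounded by $1$ in the upper half-plane. The logarithm of its modulus is thus at most the Poisson integral of its boundary values~\cite[Chapter III]{Koo88}. At $z=\ii r_0$, this reads
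\[
\frac{r_0}{\pi}\int_\R\log\frac{M}{|G(x)|}\,\frac{dx}{x^2+r_0^2}\leq\rho r_0+\log(2M).
\]
Integrating over $e$, we find that the positive measure
\[
d\varpi(t)=\log\frac{M}{|F(t)|}\;\frac{dt}{|t|^{d-1}(1+|t|^2)}
\]
has total mass $\lesssim1$ on $\R^d$.

Let $D\subset\{r_1\leq|t|\leq r_2\}$ with $r_1>0$. If $2^q\leq L<2^{q+1}$ and $q\geq0$, then $LD$ lies in the shell $A_q=\{2^qr_1\leq|t|\leq2^{q+1}r_2\}$. Hence
\[
\Gamma(L)\lesssim2^{-qd}\int_{A_q}\log\frac M{|F|}\lesssim2^q\,\varpi(A_q).
\]
The shells have bounded overlap, so we may take $w_q$ to be a constant multiple of $\varpi(A_q)$. This also gives $\Gamma(L)\lesssim L$ for $L\geq1$.

For $L\leq r_0/r_2$ we have $\Gamma(L)\leq\log(2M)$. For $r_0/r_2\leq L\leq1$, the same change of variables as above gives $\Gamma(L)\lesssim\varpi(\R^d)$.
\end{proof}

\subsection{The error on the whole domain}

\begin{proposition}\label{lowerprop}
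Let $f\in C_c^\infty(\Omega)$, and let $\omega\subset\Omega$ be a closed cube on which $g=\partial_1^{s_a}f$ has no zero. Let $\omega_0$ be the concentric cube of half the side, and define $\Gamma$ with $D=\tau(\omega_0)$. There are $c_1,C_1>0$ such that, for $L\leq u^2$ and all $v\in V_h$,
\[
\|f-K_\beta*v\|\geq h^{s_a}\Big(c_1e^{-\Gamma(L)}-C_1h^{2/3}\|\nabla g\|_{L^\infty(\omega)}\Big)-C_1\gamma_h\|v\| .
\]
\end{proposition}

\begin{proof}
Let $\omega_h$ be the union of the blocks that meet $\omega_0$. It is a box with $\omega_0\subset\omega_h\subset\omega$. We take the $\ell^2$ norm of Lemma~\ref{block} over the blocks of $\omega_h$. It then suffices to show that
\begin{equation}\label{riemann}
\Big(\sum_{B\subset\omega_h}|B|\,|F(Lt_B)|^2\Big)^{1/2}\gtrsim e^{-\Gamma(L)}.
\end{equation}

Let $P$ be the Taylor polynomial at $0$ of $t\mapsto F(Lt)$, of degree $r=\lceil u^3\rceil$. For $t$ in the bounded set $\tau(\omega)$, since $L\leq u^2$,
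\[
|F(Lt)-P(t)|\leq M\frac{(\rho L|t|)^{r+1}}{(r+1)!}\leq e^{-r}.
\]
The box $D_h=\tau(\omega_h)$ contains $D$ and has sides of order $1$. The Markov and Nikolskii inequalities give
\[
\|\nabla P\|_{L^\infty(D_h)}\lesssim r^{d+2}\|P\|_{L^2(D_h)} .
\]
For $x\in B$ we have $|t_B-\tau(x)|\lesssim h^{2/3}$, and $h^{2/3}r^{d+2}\to0$. Since $\|P\circ\tau\|_{L^2(\omega_h)}\sim\|P\|_{L^2(D_h)}$, we deduce
\[
\Big(\sum_{B\subset\omega_h}|B|\,|P(t_B)|^2\Big)^{1/2}
\geq\|P\circ\tau\|_{L^2(\omega_h)}-o(1)\|P\|_{L^2(D_h)}
\gtrsim\|P\|_{L^2(D)} .
\]
By Jensen's inequality, $\|F(L\,\cdot)\|_{L^2(D)}\geq|D|^{1/2}e^{-\Gamma(L)}$. Finally, exchanging $P$ and $F(L\,\cdot)$ costs $O(e^{-r})$. This is $o(e^{-\Gamma(L)})$, because $\Gamma(L)\lesssim1+u^2$ by Lemma~\ref{logint}. This proves~\eqref{riemann}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
A nonzero compactly supported function is not a polynomial in $x_1$. Hence a cube $\omega$ as in Proposition~\ref{lowerprop} exists. In the smoothly graded case, choose $p$ so large that $\gamma_hh^{-A}\leq h^{s_a+1}$.

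Suppose that~\eqref{saturation} fails for some $\e$, which we may take smaller than $2/3$. Proposition~\ref{lowerprop} gives $e^{-\Gamma(L)}\lesssim h^\e$ whenever $L\leq u^2$. So there is $u_0\geq1$ such that
\begin{equation}\label{forced}
\Gamma(L(u))\geq\e u/2\qquad\text{for all }u\geq u_0\text{ with }L(u)\leq u^2 .
\end{equation}
Since $\Gamma(L)\lesssim1+L$, we can enlarge $u_0$ so that $L(u)\geq1$ for all $u\geq u_0$.

For $q\geq0$, let $U_q$ be the set of $u\geq u_0$ with $L(u)\leq u^2$ and $2^q\leq L(u)<2^{q+1}$. By~\eqref{forced} and Lemma~\ref{logint}, $U_q\subset[0,2^{q+1}w_q/\e]$. Therefore
\[
\int_{u_0}^\infty\frac{du}{L(u)}\leq\int_{u_0}^\infty\frac{du}{u^2}+\sum_{q\geq0}2^{-q}|U_q|\leq1+\frac2\e\sum_{q\geq0}w_q<\infty .
\]
This is~\eqref{osgoodu}, which contradicts the failure of~\eqref{osgood}. The assertion on $\espan$ follows because a nonzero multiple of $f$ belongs to $\mathcal F$.
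\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{vary}]
Fix a closed cube $\omega\subset\Omega$. Take $f\in C_c^\infty(\Omega)\cap\mathcal F$ equal to a nonzero multiple of $x_1^{s_a}$ on $\omega$. Then $\nabla g=0$ on $\omega$, and $\gamma_h=0$.

If $L\leq u^2$, Proposition~\ref{lowerprop} and Lemma~\ref{logint} give $\eapp\gtrsim h^{s_a}e^{-CL}$. Here we may take $C\geq1$, and $C$ does not depend on $s$. If $L>u^2$, then $h^{s_a}e^{-CL}\leq h^s$ for small $h$. In both cases we conclude with the bound $\eapp\gtrsim h^s$ of Lemma~\ref{reduction}.
\end{proof}

\appendix

\section{A proof of Lemma~\ref{reduction}}\label{appA}

Put $\ell_0=\max\{h,(\sigma^2h^d)^{1/(2s+d)}\}$, so that $\emin\sim\ell_0^s$.

\subsubsection*{Upper bound}

Set $y_i=0=f(x_i)$ at the nodes outside $\overline\Omega$. Partition $\R^d$ into cubes $\Delta$ of side $\ell=C_2\ell_0$. If $C_2$ is large enough, quasi-uniformity and Markov's inequality give
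\[
\|P\|_{L^2(\Delta)}^2\sim h^d\sum_{x_i\in\Delta}P(x_i)^2
\]
for all polynomials $P$ of degree less than $s$. On each of the $O(\ell^{-d})$ cubes meeting $\Omega$, let $\tilde f$ be the least squares fit to the data by such a polynomial. Set $\tilde f=0$ elsewhere.

The fit is an orthogonal projection of bounded rank, so its integrated variance on $\Delta$ is $O(\sigma^2h^d)$. It reproduces polynomials of degree less than $s$. By the Bramble--Hilbert lemma and $s>d/2$, its bias in $L^2(\Delta)$ is therefore at most a multiple of
\[
\ell^{d/2}\inf_P\|f-P\|_{L^\infty(\Delta)}\lesssim\ell^s|f|_{H^s(\Delta)} .
\]
Summing over the cubes gives
\[
\mathbb E\|\tilde f-f\|_2^2\lesssim\ell^{2s}+\sigma^2(h/\ell)^d\lesssim\emin^2 .
\]
The projection of $\tilde f$ onto $W$ has error at most $\dist(f,W)+\|\tilde f-f\|$. This proves $\espan\lesssim\eapp+\emin$. The inequality $\eapp\leq\espan$ is immediate.

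\subsubsection*{Lower bounds}

Place in $\Omega$ disjoint translates of a smooth bump of width $c_2h$. For a small enough constant $c_2$, there can be more than $n+\dim W$ of them. Some nonzero linear combination $f$ is then orthogonal to $W$ and vanishes at every node. As $\|f\|_{H^s}\lesssim h^{-s}\|f\|$, we can normalise it so that $f\in\mathcal F$ and $\|f\|\gtrsim h^s$. Hence $\eapp\gtrsim h^s$. Since $f$ and $-f$ produce the same data, every estimator also has risk $\gtrsim h^s$.

Now let the noise be Gaussian and $\ell_0>h$. Take about $\ell_0^{-d}$ disjoint bumps of width $\ell_0$ and height $c_3\ell_0^s$, with arbitrary signs. For small $c_3$, all the resulting sums lie in $\mathcal F$. Changing one sign moves the mean of the data by a vector of squared length $\lesssim\ell_0^{2s}(\ell_0/h)^d=\sigma^2$. The corresponding Kullback--Leibler divergences are thus bounded. Assouad's lemma~\cite[Theorem 2.12]{Tsy09} gives a squared risk $\gtrsim\ell_0^{-d}\ell_0^{2s+d}=\ell_0^{2s}$. \qed

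\section{Bounded coefficients without ghost cells}\label{appB}

\begin{proposition}\label{stable}
In the setting of Theorem~\ref{main}(i), assume also that $\beta(h)\lesssim h^{1-\e}$ for some $\e\in(0,1)$. There is a linear estimator $K_\beta*v$ with risk
\[
\lesssim\emin(\sigma,h)+h^{(1-\e)s},
\]
where $v$ involves only basis functions supported in $\Omega$ and $\sup_{f\in\mathcal F}\mathbb E\|v\|^2\lesssim1$.
\end{proposition}

If $\sigma\sim h^\lambda$ with $0\leq\lambda<s$, and $\e\leq2(s-\lambda)/(2s+d)$, this bound is again the minimax rate.

\begin{proof}
Write $R_\beta$ for convolution with $K_\beta$. Put $\ell=h^{1-\e}$ and $\Omega_\ell=\{x\in\Omega:\dist(x,\partial\Omega)>\ell\}$.

We first deconvolve by iterated twicing~\cite{SM79}. Let $X=\sum_{j<s}(\Id-R_\beta)^j$, which is uniformly bounded on $L^2$. Then $R_\beta X=\Id-(\Id-R_\beta)^s$. Since $|1-\widehat K(\beta\xi)|\leq\beta|\xi|$, we have $\|R_\beta Xf-f\|_2\lesssim\beta^s$ for $f\in\mathcal F$. Outside $\Omega_\ell$, the function $Xf$ depends only on the values of $f$ outside $\Omega_{\ell+s\beta}$. By Hardy's inequality in $H_0^s(\Omega)$, the $L^2$ norm of $f$ on that set is $O(\ell^s)$. Thus
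\begin{equation}\label{twice}
\|R_\beta(\mathbf 1_{\Omega_\ell}Xf)-f\|_2\lesssim\ell^s .
\end{equation}

Next we build a local map into $V_h$. Let $\delta=1/(8C_0)$. Let $\Pi$ be the Fourier multiplier with symbol $\varphi_0(h\xi/\delta)$, where $\varphi_0$ is smooth and even, takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. By~\eqref{jackson} with $j=1$, $\|(\Id-I_h)\Pi\|_2\leq1/4$.

Let $\widetilde\Pi$ be obtained by truncating the convolution kernel of $\Pi$ to $|x|\leq h^{1-\e/2}$. That kernel is a Schwartz function dilated to scale $h$, so $\|\Pi-\widetilde\Pi\|_2=O(h^s)$. Hence $H=(\Id-I_h)\widetilde\Pi$ has norm at most $1/2$. With $q=\lceil s\log_2(1/h)\rceil$, define
\[
Y=\sum_{j<q}H^j,\qquad U=I_h\widetilde\Pi\,Y .
\]
The operator $U$ maps into $V_h$ and is uniformly bounded. It enlarges supports by $O(qh^{1-\e/2})=o(\ell)$. Moreover,
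\[
U=(\widetilde\Pi-H)Y=\Id+(\widetilde\Pi-\Id)Y-H^q .
\]
By Lemma~\ref{ratio} with $\xi=0$, and by~\eqref{superpoly},
\begin{equation}\label{local}
\|R_\beta(U-\Id)\|_2\lesssim\sup_{|\eta|\geq\delta L}\widehat K(\eta)+h^s\lesssim h^s .
\end{equation}

Finally, set $v=U(\mathbf 1_{\Omega_\ell}X\tilde f)$, with $\tilde f$ from Appendix~\ref{appA}. The support of $v$ lies in $\Omega_{\ell/2}$, so only basis functions supported in $\Omega$ occur. The map $\tilde f\mapsto v$ is linear and uniformly bounded on $L^2$. This gives $\mathbb E\|v\|^2\lesssim1$ and, together with~\eqref{twice} and~\eqref{local}, the stated risk.
\end{proof}

\end{document}
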